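\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\title{Simplex paths and worst-case iteration bounds for the double iteratively reweighted algorithm with the Cauchy loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

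\begin{abstract}
The double iteratively reweighted algorithm minimizes a concave group penalty under a nonconvex loss constraint. Its accumulation points are known to be stationary, and its rate was left open. We study the Cauchy loss with scale $\delta$ and measurement vector $b$. For exact subproblems and penalties with a Lipschitz derivative, we bound the number of iterations needed for approximate stationarity linearly in $\|b\|/\delta$. We then show that the exponent one is optimal. There are instances whose dimension, condition number and constraint level are polylogarithmic in $\|b\|/\delta$, and on which the first $(\|b\|/\delta)^{1-o(1)}$ iterates stay away from all stationary points when the subproblems are solved exactly or to high accuracy. The reason is that reweighting the constraint can reproduce Dantzig's simplex method. For the log penalty and exact subproblems, we translate in polynomial time any solvable rational linear program whose Dantzig path has no degeneracy and no ties into a badly scaled instance on which the algorithm follows that path. Consequently, it is PSPACE-hard to predict which measurements are finally treated as outliers, even when every stationary point is almost globally optimal.
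\end{abstract}

\section{Introduction}

Group sparse optimization looks for solutions whose nonzero entries lie in a few prescribed blocks. Two nonconvex devices are common in this area. A concave penalty promotes sparsity more strongly than a norm \cite{CWB}, and a nonconvex loss limits the influence of outliers. Sun and Pong \cite{SP} combined the two in a constrained model and proposed an algorithm that reweights both the objective and the constraint. Nie, Tu, Ye and Sun \cite{NTYS} extended the model and the algorithm to groups. Both papers test the method on the Cauchy loss, for which the model reads
\begin{equation}\label{model}
\min_{x\in\R^n}\ \Psi(x):=\sum_{i=1}^q\psi(\|x_{\G_i}\|)\quad{\rm s.t.}\quad
\Phi(x):=\sum_{i=1}^m\log\Big(1+\frac{(a_i^Tx-b_i)^2}{\delta^2}\Big)\le\sigma .
\end{equation}
Here $\G_1,\dots,\G_q$ partition $[n]=\{1,\dots,n\}$ and $a_i^T$ is the $i$-th row of $A\in\R^{m\times n}$. Throughout we use the assumptions of \cite{NTYS}, except that strict concavity is not needed.

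\begin{assumption}\label{as1}
(i) The function $\psi:\R_+\to\R_+$ is concave, unbounded and continuously differentiable, with $\psi(0)=0$ and $\psi'>0$. The derivative at $0$ is one-sided.

(ii) The matrix $A$ has full row rank, $\delta>0$, and $0<\sigma<\Phi(0)$.
\end{assumption}

The convergence theorems of \cite{SP,NTYS} say that every accumulation point is stationary and lies on the surface $\Phi=\sigma$. The rate of convergence is posed as an open problem in \cite{NTYS}, and we know of no earlier iteration bound for this algorithm.

More is known when only the objective is reweighted. Local rates follow from the Kurdyka--{\L}ojasiewicz property \cite{WZW}. Under null space or range space conditions, reweighted least squares converges globally at a linear rate for basis pursuit \cite{KMS} and for robust $\ell_1$ regression \cite{PKV}. Examples of failure are given in \cite{SV,ABH}. In the algorithm of \cite{NTYS}, a residual can grow by a constant factor in each step. One might therefore hope for an iteration count that is polynomial in the dimension and in $\log(\|b\|/\delta)$, at least when $A$ is well conditioned. We show that there is no such bound. Our contributions are the following.

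\begin{itemize}
\item For exact subproblems and Lipschitz $\psi'$, we bound the number of iterates that are not $\varepsilon$-stationary (Theorem~\ref{upper}). The bound is linear in $\|b\|/\delta$. Its other factors depend on $\varepsilon$, $q$, $\sigma$, $\psi$, the initial objective value and the condition number of $A$.
\item For every $\psi$ and all large $L$, we construct an instance with $\|b\|/\delta=2^{L+O(\log^2L)}$ whose dimension, condition number and level $\sigma$ are polynomial in $L$ (Theorem~\ref{lower}). If the subproblems are solved to relative accuracy $2^{-4L}$ or better, the first $2^L$ iterates satisfy $\Phi\le\sigma/2$ and keep a relative distance $L^{-O(1)}$ from all stationary points. Thus the exponent of $\|b\|/\delta$ in the upper bound is optimal.
\item For the log penalty and exact subproblems, the algorithm can simulate Dantzig's simplex method on any solvable rational linear program whose path has no degeneracy and no ties (Theorem~\ref{simulation}). The simulation starts from the point $A^\dagger b$ prescribed in \cite{NTYS}. It follows that predicting the final outliers is PSPACE-hard (Corollary~\ref{pspace}).
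\end{itemize}

These are worst-case results. In our examples $x$ is so small that $\psi$ is almost linear, so the delay comes from reweighting the constraint. The matrices in Theorem~\ref{simulation}, unlike those in Theorem~\ref{lower}, are badly scaled.

The mechanism is a competition among residuals. Near a vertex of a suitable polytope, the next value of a residual $y_j$ is proportional to $\delta^2+y_j^2$ times the rate at which $y_j$ improves the objective. Ratios between residuals are therefore roughly squared in each step. The residual with the best rate grows until the next vertex is reached, while the others fall back below $\delta$. This is one pivot of Dantzig's rule.

Several ingredients come from earlier work. The squaring effect is familiar from the local analysis of FOCUSS \cite{GR}, whose relation to affine scaling is developed in \cite{RK}. Megiddo and Shub \cite{MS} showed that affine scaling trajectories started suitably close to the boundary can visit all vertices of a Klee--Minty cube \cite{KM}. We use the variant of that cube due to Kitahara and Mizuno \cite{KiM}, the classical big-$M$ method, and the hardness theorem of Fearnley and Savani \cite{FS}. Reductions of linear programming to $\ell_1$ minimization are also known \cite{Til}.

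Section~\ref{sec2} fixes notation. Section~\ref{sec3} recalls the algorithm and proves the upper bound. Section~\ref{sec4} shows how the algorithm pivots, and Section~\ref{sec5} constructs the examples. Two elementary lemmas are proved in the Appendix.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\cond(A)=\|A\|\|A^\dagger\|$, $t_+=\max\{t,0\}$ and $\F=\{x:\Phi(x)\le\sigma\}$. All constants in $O(\cdot)$ are absolute. The set $\partial\Psi(x)$ is the product over $i$ of the sets $\psi'(\|x_{\G_i}\|)\,\partial\|\cdot\|(x_{\G_i})$.

A point $x\in\F$ is \emph{stationary} if $0\in\partial\Psi(x)+\lambda\nabla\Phi(x)$ and $\lambda(\Phi(x)-\sigma)=0$ for some $\lambda\ge0$. Since $0\notin\F$, we have $0\notin\partial\Psi(x)$. Hence $\lambda>0$ and $\Phi(x)=\sigma$ at every stationary point. This motivates the following definition.

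\begin{definition}
A point $x\in\F$ is \emph{$\varepsilon$-stationary} if $\sigma-\Phi(x)\le\varepsilon$ and $\dist(0,\partial\Psi(x)+\lambda\nabla\Phi(x))\le\varepsilon$ for some $\lambda\ge0$.
\end{definition}

A linear program with $L$ rows and a nondegenerate feasible starting basis can be written as
\begin{equation}\label{lp}
\min\ \bar c^T\zeta\quad{\rm s.t.}\quad \xi+D\zeta=h,\quad \xi,\zeta\ge0,
\end{equation}
where $h_1\ge\dots\ge h_L>0$ after reordering. Dantzig's rule starts from the basis $\xi$ and always lets a variable with the most negative reduced cost enter. We call the resulting sequence of bases the \emph{Dantzig path}.

\begin{definition}
Let $\rho\ge2$ be at least the number of variables in \eqref{lp}. The Dantzig path is \emph{$\rho$-regular} if it ends with nonnegative reduced costs and the following hold along it.

(i) Tableau entries and reduced costs have absolute value at most $\rho$, and basic variables are at least $1/\rho$.

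(ii) The reduced cost of each entering variable is at least $1/\rho$ below that of every other variable, and its value after the pivot is at most $\rho$.
\end{definition}

The next lemma is a rescaling of the example in \cite{KiM}. A proof is included in the Appendix.

\begin{lemma}\label{cube}
For every $L\ge1$ there is a program \eqref{lp} with $L$ rows and $2L$ variables whose Dantzig path is $4L$-regular, has $2^L-1$ pivots, and has all coordinates at most $2^L$.
\end{lemma}

\begin{fact}[{\cite[Theorem 1]{FS}}]\label{fs}
Given a solvable rational linear program, a feasible starting basis and a variable, it is PSPACE-hard to decide whether the variable belongs to the optimal basis found by Dantzig's rule. This holds however ties and degeneracy are resolved.
\end{fact}

\section{The double iteratively reweighted algorithm and an upper bound}\label{sec3}

Given $x^k\in\F$, put $\omega_i^k=\psi'(\|x^k_{\G_i}\|)$ and $s_i^k=\delta^2+(a_i^Tx^k-b_i)^2$. For the Cauchy loss, the subproblem of \cite{NTYS} is
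\begin{equation}\label{sub}
\min_x\ F_k(x):=\sum_{i=1}^q\omega_i^k\|x_{\G_i}\|\quad{\rm s.t.}\quad
Q_k(x):=\sum_{i=1}^m\frac{(a_i^Tx-b_i)^2}{s_i^k}\le\sigma_k,
\end{equation}
where $\sigma_k=\sigma-\Phi(x^k)+Q_k(x^k)$. Its feasible set is denoted by $\F_k$.

\begin{definition}
A \emph{run with accuracy $\eta\ge0$} is a sequence with $x^0=A^\dagger b$, $x^{k+1}\in\F_k$ and $F_k(x^{k+1})\le(1+\eta)\min_{\F_k}F_k$. The run is \emph{exact} if $\eta=0$.
\end{definition}

An exact run passes the three termination tests of \cite[Algorithm 1]{NTYS} for all tolerances and every Bregman distance. A lower bound for exact runs therefore limits every guarantee for that algorithm. The first assertion below is essentially \cite[Lemma 3.1]{SP}.

\begin{lemma}\label{basic}
If $x^k\in\F$, then $0<\sigma_k\le\sigma$ and $x^k,A^\dagger b\in\F_k\subseteq\F$. Every solution $\hat x$ of \eqref{sub} satisfies $Q_k(\hat x)=\sigma_k$ and $0\in\partial F_k(\hat x)+\frac\lambda2\nabla Q_k(\hat x)$ for some $\lambda\ge0$. Any such multiplier satisfies
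\begin{equation}\label{lamlow}
\lambda\ge\frac{\delta\min_i\omega_i^k}{\|A\|\sqrt\sigma},
\end{equation}
and for all $x\in\R^n$,
\begin{equation}\label{growth}
F_k(x)-F_k(\hat x)\ge\frac\lambda2\big(\sigma_k-Q_k(x)\big)+\frac\lambda2\sum_{i=1}^m\frac{(a_i^T(x-\hat x))^2}{s_i^k}.
\end{equation}
In particular, $\hat x$ is unique if $A$ is invertible. If $x^k$ is stationary, then it solves \eqref{sub}.
\end{lemma}

\begin{proof}
The nonnegative numbers $\sigma-\Phi(x^k)$ and $Q_k(x^k)$ cannot both vanish, so $\sigma_k>0$. The inequality $t/(1+t)\le\log(1+t)$ gives $\sigma_k\le\sigma$. Concavity of the logarithm gives $\Phi(x)-\Phi(x^k)\le Q_k(x)-Q_k(x^k)$, so $\F_k\subseteq\F$. Since $Q_k(A^\dagger b)=0$, Slater's condition holds and a multiplier exists.

As $\hat x\ne0$, every element of $\partial F_k(\hat x)$ has norm at least $\min_i\omega_i^k$. On the other hand, $\|\frac12\nabla Q_k(\hat x)\|\le\|A\|\sqrt\sigma/\delta$. This proves \eqref{lamlow} and shows that the constraint is active. Adding the subgradient inequality for $F_k$ to the second-order expansion of $\frac\lambda2Q_k$ gives \eqref{growth}. The last assertion follows from $\partial F_k(x^k)=\partial\Psi(x^k)$ and $\nabla Q_k(x^k)=\nabla\Phi(x^k)$.
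\end{proof}

Put $\underline\omega=\psi'(\psi^{-1}(\Psi(x^0)))$. Since $\Psi(x^0)\le\psi'(0)\sqrt q\,\|x^0\|$, we have
\begin{equation}\label{ups}
\Upsilon:=\frac{\|A\|\sqrt\sigma\,\Psi(x^0)}{\underline\omega\,\delta}
\le\sqrt{q\sigma}\,\cond(A)\,\frac{\psi'(0)}{\underline\omega}\cdot\frac{\|b\|}{\delta}.
\end{equation}

\begin{theorem}\label{upper}
Under Assumption~\ref{as1}, every exact run has the following properties.

{\rm(i)} The values $\Psi(x^k)$ are nonincreasing, and $\sum_{k\ge0}(\sigma-\Phi(x^k))\le2\Upsilon$.

{\rm(ii)} If $\psi'$ is Lipschitz with constant $L_\psi>0$ and $0<\varepsilon\le1/8$, then the number of $k\ge1$ for which $x^k$ is not $\varepsilon$-stationary is at most
\[
\frac{2\Upsilon}{\varepsilon}+\frac{4L_\psi\Psi(x^0)+32q\,\psi'(0)^2\cond(A)^2\,\Upsilon}{\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
(i): Let $\lambda_k$ be a multiplier at step $k$. Concavity of $\psi$ and \eqref{growth} give
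\[
\Psi(x^k)-\Psi(x^{k+1})\ge F_k(x^k)-F_k(x^{k+1})\ge\tfrac12\lambda_k(\sigma-\Phi(x^k))\ge0.
\]
Hence $\omega_i^k\ge\underline\omega$ for all $i$ and $k$. Now apply \eqref{lamlow} and sum over $k$.

(ii): Since $\psi'$ is nonincreasing and Lipschitz,
\[
\psi(s)+\psi'(s)(t-s)-\psi(t)=\int_s^t(\psi'(s)-\psi'(y))\,dy\ge\frac{(\psi'(s)-\psi'(t))^2}{2L_\psi}.
\]
Using this in the first inequality of (i) gives $\sum_k\|\omega^{k+1}-\omega^k\|^2\le2L_\psi\Psi(x^0)$.

Put $t_i=s_i^{k+1}/s_i^k$. The equality $Q_k(x^{k+1})=\sigma_k$ means that
\[
\sigma-\Phi(x^{k+1})=\sum_i(t_i-1-\log t_i).
\]
Suppose that this number is at most $1/8$. Then $t_i\ge1/2$, and for such $t_i$ we have $(1-1/t_i)^2\le8(t_i-1-\log t_i)$. Let $u_i=\lambda_k(a_i^Tx^{k+1}-b_i)/s_i^k$. Since $-A^Tu\in\partial F_k(x^{k+1})$, we have $\|u\|\le\|A^\dagger\|\sqrt q\,\psi'(0)$. Also $\frac12\lambda_k\nabla\Phi(x^{k+1})=\sum_i(u_i/t_i)a_i$. Therefore
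\[
\dist^2\big(0,\partial\Psi(x^{k+1})+\tfrac12\lambda_k\nabla\Phi(x^{k+1})\big)
\le2\|\omega^{k+1}-\omega^k\|^2+16q\,\psi'(0)^2\cond(A)^2\big(\sigma-\Phi(x^{k+1})\big).
\]
By (i), at most $2\Upsilon/\varepsilon$ iterates have $\sigma-\Phi>\varepsilon$. Summing the last inequality over the other iterates completes the proof.
\end{proof}

\section{Pivoting analysis}\label{sec4}

\subsection{Instances built from a sequence of bases}

Let $M\in\R^{p\times N}$, $d\in\R^p$ and $c\in\R^N$. We partition $[N]$ into \emph{artificial} indices $\cA$, \emph{structural} indices $\cS$ and \emph{error} indices $\cE$. We require that $M_\cA$ be square and invertible, that $M_\cE=-I/H$ with $H\ge1$, and that $c_j=0$ on $\cE$ and $c_j>0$ elsewhere. For $\tau>0$, consider \eqref{model} with groups of size one and
\begin{equation}\label{data}
A=\begin{pmatrix}0&I\\ HM_\cA&HM_\cS\end{pmatrix}\Diag(\tau c_{\cA\cup\cS})^{-1},\qquad
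b=\begin{pmatrix}0\\ Hd\end{pmatrix}.
\end{equation}
The matrix $A$ is invertible. We identify $x$ with the point $z\in Z:=\{z:Mz=d\}$ such that $x_j=\tau c_jz_j$ for $j\notin\cE$. Then
\[
Ax-b=(z_j)_{j\notin\cA},\qquad \|x\|_1=\tau f(z),\qquad\text{where } f(z):=\sum_jc_j|z_j| .
\]
After division of its objective by $\tau\psi'(0)$, subproblem \eqref{sub} becomes
\begin{equation}\label{subz}
\min_{z\in Z}\ \tilde f(z):=\sum_j\tilde c_j|z_j|\quad{\rm s.t.}\quad Q(z):=\sum_{j\notin\cA}\frac{z_j^2}{s_j}\le\sigma_k .
\end{equation}
Here $s_j=\delta^2+(z_j^k)^2$, $\tilde c_j=0$ on $\cE$, and $\tilde c_j=c_j\psi'(|x_j^k|)/\psi'(0)$ elsewhere. A feasible $\hat z$ is optimal if and only if there are a vector $P$ in the row space of $M$ and $\lambda\ge0$ such that $\lambda(Q(\hat z)-\sigma_k)=0$ and
\begin{equation}\label{kkt}
P_j-u_j\in\tilde c_j\,\partial|\cdot|(\hat z_j)\ \text{ for all }j,\qquad
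u_j:=\begin{cases}0,&j\in\cA,\\ \lambda\hat z_j/s_j,&j\notin\cA.\end{cases}
\end{equation}
By Lemma~\ref{basic} we then have $\lambda>0$, and so
\begin{equation}\label{update}
\hat z_j=\sign(P_j)\,\mu_js_j/\lambda\quad(j\notin\cA),\qquad\text{where }\mu_j:=(|P_j|-\tilde c_j)_+ .
\end{equation}

Now let $B_0=\cA,B_1,\dots,B_R$ be bases of $M$, where $B_{r+1}$ arises from $B_r$ by inserting $e_r\in\cS$ and deleting $l_r$. Let $v^r$ be the basic solution of $B_r$, so that $v^0$ corresponds to $A^\dagger b$. Define the tableau, the \emph{prices} and the \emph{gains} by
\[
T^r=M_{B_r}^{-1}M,\qquad P^r=(T^r)^Tc_{B_r},\qquad g_j^r=|P_j^r|-c_j .
\]
For $r<R$, put $U_r=[N]\setminus(B_r\cup B_{r+1})$ and $\Delta_r=g^r_{e_r}v^{r+1}_{e_r}$. Let $\nu_r$ be the smallest positive structural coordinate of $v^r$ and $v^{r+1}$.

\begin{assumption}\label{as2}
We have $\sigma\ge1$, and there are $\kappa\ge1$ and $\Lambda\ge\max\{\kappa,N,\|c\|_1,2+2\sigma\}$ with the following properties.

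(i) For $r\le R$, we have $v_j^r\ge1/\Lambda$ on $B_r$, and every column of $T^r$ has $\ell_1$-norm at most $\kappa$.

(ii) For $r<R$ and $j\ne e_r$, we have $g^r_{e_r}\ge g_j^r+1/\Lambda$.

(iii) For $r<R$, both $P=P^r$ and $P=P^{r+1}$ satisfy
\[
P_{e_r},P_{l_r}\ge\Gamma_r,\qquad |P_j|\le c_j-\Gamma_r\quad(j\in\cA\cap U_r),\qquad\text{where }
\Gamma_r:=\frac1\Lambda+\frac{150\kappa^2\Delta_r}{\nu_r\sqrt\sigma}.
\]
\end{assumption}

Condition (ii) is Dantzig's rule with a margin. Condition (iii) keeps the artificial variables at zero once they have left the basis. Basic indices have gain zero, so $g^r_{e_r}\ge1/\Lambda$ and $f(v^r)-f(v^{r+1})=\Delta_r\ge\Lambda^{-2}$. For $z\in Z$ and $P$ in the row space of $M$, we shall often use
\begin{equation}\label{tab}
z_{B_r}=v^r_{B_r}-\sum_{j\notin B_r}T^r_{\cdot j}z_j,\qquad
P=(T^r)^TP_{B_r},\qquad \|P\|_\infty\le\kappa\|P_{B_r}\|_\infty .
\end{equation}
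The pivot element $T^r_{l_re_r}=v^r_{l_r}/v^{r+1}_{e_r}$ lies in $[1/\kappa,\kappa]$, because its reciprocal is an entry of $T^{r+1}$.

From now on $\Lambda$ exceeds a sufficiently large absolute constant, and we choose $\theta,W,\delta,\tau$ so that
\begin{equation}\label{par}
\theta=\Lambda^{-4},\quad W=\Lambda^{5\log_2\Lambda},\quad \delta=W^{-3},\quad
\psi'\big(2\tau f(v^0)\big)\ge(1-\Lambda^{-5})\psi'(0).
\end{equation}
A quantity is \emph{negligible} if its absolute value is at most $\Lambda^{O(1)}/W$. It is then smaller than each of the fixed powers of $1/\Lambda$ that occur below.

\subsection{Subproblem computation}

The following function bounds the ratio of a losing residual to the winning one, when the latter equals $t\delta$:
\[
\chi(t)=\min\Big\{1-\theta,\ \max\Big\{\exp\big(-\theta^2(1+t^2)^{1/\log_2\Lambda}\big),\ \frac{1}{\theta^2(1+t^2)}\Big\}\Big\}.
\]
We need two of its properties, which are proved in the Appendix.

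\begin{lemma}\label{chi}
Let $t,t'\ge0$ and $0\le\bar t\le\max\{\theta,t\chi(t)\}$.

{\rm(i)} If $1+t'^2\le\Lambda(1+t^2)$, then $(1-2\theta)(1+\bar t^2)/(1+t^2)\le\chi(t')$.

{\rm(ii)} We have $\bar t\le W$. If $t\ge W$, then $\bar t\le\theta$.
\end{lemma}

\begin{definition}
A point $z\in Z$ is \emph{attached to edge $r<R$} if $z_{e_r},z_{l_r}\ge0$, $z_j=0$ on $U_r\cap\cA$, and
\[
|z_j|\le\max\{\theta\delta,\ z_{e_r}\chi(z_{e_r}/\delta)\}\qquad(j\in U_r\setminus\cA).
\]
\end{definition}

\begin{lemma}\label{near}
Suppose that Assumption~\ref{as2} holds. If $z\in Z$, $z_{e_r},z_{l_r}\ge0$, and $z_j$ is negligible for all $j\in U_r$, then $z$ has negligible distance from the segment $[v^r,v^{r+1}]$. In particular, this holds if $z$ is attached to edge $r$.
\end{lemma}

\begin{proof}
Let $\bar z$ be the point on the line through $v^r$ and $v^{r+1}$ with $\bar z_{e_r}=z_{e_r}\ge0$. By \eqref{tab}, $z-\bar z$ is negligible. So $\bar z_{l_r}$ is nonnegative or negligible. Since the pivot element is at least $1/\kappa$, the point $\bar z$ passes $v^{r+1}$ by at most a negligible amount. An attached point has $|z_j|\le W\delta$ on $U_r$ by Lemma~\ref{chi}(ii).
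\end{proof}

The next proposition is the main step. It shows that one iteration preserves attachment and advances by at most one edge.

\begin{proposition}\label{step}
Suppose that Assumptions~\ref{as1} and \ref{as2} and \eqref{par} hold. Let $\Phi(x^k)\le\sigma/2$, and let $\|z^k-z\|_\infty\le\theta^3\delta$ for some $z$ attached to edge $r<R$. Then the solution $\hat z$ of \eqref{subz} satisfies one of the following.

{\rm(a)} It is attached to edge $r$.

{\rm(b)} It satisfies $|\hat z_j|\le\Lambda\delta$ for all $j\notin B_{r+1}$, and it is attached to edge $r+1$ if $r+1<R$.
\end{proposition}

\begin{proof}
We drop the index $r$ from $e,l,U,\Delta,\nu$, and put $J=B_r\cap B_{r+1}$ and $g=g_e^r$. By Lemma~\ref{near}, $f(z^k)\le2f(v^0)$. Hence \eqref{par} gives $\tilde c\le c$ and $\|c-\tilde c\|_1\le\theta$. The closeness of $z^k$ to $z$ gives
\begin{equation}\label{close}
\Big|\log\frac{s_j}{\delta^2+z_j^2}\Big|\le\theta^3\quad(j\notin\cA),\qquad
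\sigma_k-Q(z)\ge\sigma-\Phi(x^k)-2N\theta^3\ge\frac\sigma3 .
\end{equation}

\emph{Step 1: a restricted problem.} Add to \eqref{subz} the constraints that the coordinates in $U\cap\cA$ vanish and that the coordinates $e$ and $l$ are nonnegative. For now, let $\hat z$ denote a solution of this restricted problem. The point $z$ satisfies its linear constraints, and it satisfies the quadratic constraint strictly. So multipliers $P$ and $\lambda\ge0$ exist. They satisfy \eqref{kkt} with two exceptions. There is no condition on $U\cap\cA$, and if $j\in\{e,l\}$ and $\hat z_j=0$, we only know that $P_j\le\tilde c_j$.

Feasibility gives $\hat z_j^2\le\sigma s_j$, and hence
\begin{equation}\label{speed}
|u_j|\le\lambda\sqrt{\sigma/s_j},\qquad u_j\hat z_j\le\lambda\sigma,\qquad
\delta^2+\hat z_j^2\le\Lambda(\delta^2+z_j^2)\qquad(j\notin\cA).
\end{equation}
Thus $\hat z_j$ is negligible on $U$. By Lemma~\ref{near}, all three points $z$, $z^k$ and $\hat z$ have negligible distance from $[v^r,v^{r+1}]$. Along this segment $f$ varies by $\Delta$, and its length in the maximum norm is at most $\kappa v_e^{r+1}\le\Lambda^2\Delta$. It follows that $\tilde f(z)-\tilde f(\hat z)\le2\Delta$. The point $\hat z$ minimizes $\tilde f+\frac\lambda2(Q-\sigma_k)$ under the linear constraints. Comparing it with $z$ and using \eqref{close}, we obtain
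\begin{equation}\label{lamup}
\lambda\le12\Delta/\sigma .
\end{equation}

\emph{Step 2: the vector $P$ is close to $[P^r,P^{r+1}]$.} Put $\beta=\theta+4\lambda\sqrt\sigma/\nu$. We record three facts.
\begin{itemize}
\item For $j\in J$ we have $|P_j-c_j|\le\beta$. Indeed, $\hat z_j>0$, and either $j\in\cA$ or $\sqrt{s_j}\ge\nu/2$.
\item Some $j\in\{e,l\}$ has $P_j\le c_j+\beta$. Indeed, either $l\in\cA$, or $z_e^k+z_l^k\ge\nu/2$ and one of $\sqrt{s_e},\sqrt{s_l}$ is at least $\nu/4$.
\item If $j\in\{e,l\}$ and $\hat z_j>0$, then $P_j\ge c_j-\beta$. Such a $j$ exists, since $\hat z_e+\hat z_l\ge1/(2\Lambda)$.
\end{itemize}
For $t\in\R$, let $P(t)=(1-t)P^r+tP^{r+1}$. By \eqref{tab},
\begin{equation}\label{line}
P_j(t)=c_j\ \ (j\in J),\qquad P_e(t)=c_e+(1-t)g,\qquad P_l(t)=c_l-tg/T^r_{le}.
\end{equation}
Choose $t$ with $P_l(t)=P_l$. The first fact and \eqref{tab} give $\|P-P(t)\|_\infty\le\kappa\beta$. The second fact gives $-tg\le\kappa\beta$ or $(1-t)g\le2\kappa\beta$, so in either case $-tg\le2\kappa\beta$. The third gives $tg\le\kappa\beta$ if $\hat z_l>0$, and $(t-1)g\le2\kappa\beta$ if $\hat z_e>0$. Applying \eqref{tab} with the basis $B_{r+1}$ shows that $\|P^{r+1}-P^r\|_\infty\le\kappa g$. Consequently,
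\begin{equation}\label{prices}
\min_{0\le t\le1}\|P-P(t)\|_\infty\le3\kappa^2\beta,\qquad\text{and}\qquad
\|P-P^r\|_\infty\le3\kappa^2\beta\ \text{ if }\hat z_l>0 .
\end{equation}

By \eqref{lamup}, $3\kappa^2\beta+\theta\le4\Lambda^{-2}+144\kappa^2\Delta/(\nu\sqrt\sigma)\le\Gamma_r$. Assumption~\ref{as2}(iii) now gives $|P_j|\le\tilde c_j$ on $U\cap\cA$ and $P_e,P_l\ge0$. These are the missing conditions in \eqref{kkt}. Hence $\hat z$ is the unique solution of \eqref{subz}, and \eqref{update} holds. Moreover, \eqref{tab} with the basis $\cA$ gives $\mu_j\le\|P\|_\infty\le\Lambda^2$.

\emph{Step 3: the competition.} Suppose first that $\lambda\ge\Lambda^{-6}$. For $j\in U\setminus\cA$, formula \eqref{update} gives $|\hat z_j|\le3\Lambda^8W^2\delta^2\le\theta\delta$. So (a) holds.

From now on let $\lambda<\Lambda^{-6}$, so that $\beta\le2\theta$. Suppose that $\|P-P^i\|_\infty\le6\Lambda^{-2}$ for some $i<R$. By Assumption~\ref{as2}(ii) and (iii), we then have $P_{e_i}>0$, and for $j\ne e_i$,
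\[
\mu_j\le\mu_{e_i}-\frac1{2\Lambda}\le(1-3\theta)\mu_{e_i}.
\]
Together with \eqref{update} and \eqref{close}, this gives $\hat z_{e_i}>0$ and
\begin{equation}\label{compete}
|\hat z_j|\le(1-2\theta)\,\frac{\delta^2+z_j^2}{\delta^2+z_{e_i}^2}\,\hat z_{e_i}\qquad(j\notin\cA,\ j\ne e_i).
\end{equation}

If $\hat z_l>0$, then \eqref{prices} shows that \eqref{compete} holds with $i=r$. By \eqref{speed} and Lemma~\ref{chi}(i), we get $|\hat z_j|\le\hat z_e\chi(\hat z_e/\delta)$ on $U\setminus\cA$. So (a) holds.

Finally, let $\hat z_l=0$. Then $\hat z_e\ge1/(2\Lambda)$, and \eqref{speed} forces $z_e\ge W\delta$. By Lemma~\ref{chi}(ii), $|z_j|\le\theta\delta$ on $U$. Hence $|\hat z_j|\le\Lambda\delta$ for all $j\notin B_{r+1}$.

Suppose in addition that $r+1<R$. By \eqref{speed}, $0\le u_e\le2\Lambda\lambda\sigma\le\theta$. Thus $|P_j-c_j|\le2\theta$ on all of $B_{r+1}$, and $\|P-P^{r+1}\|_\infty\le2\kappa\theta$. So \eqref{compete} holds with $i=r+1$. The index $e'=e_{r+1}$ differs from $l$, since $0<P_l^{r+1}<c_l$ by Assumption~\ref{as2}(iii) and \eqref{line}. Lemma~\ref{chi}(i) with $t=|z_{e'}|/\delta$ gives $|\hat z_j|\le\hat z_{e'}\chi(\hat z_{e'}/\delta)$ on $U\setminus\{e'\}$. Also, $\hat z$ vanishes at $l$ and on $U\cap\cA$, and it is positive on $B_{r+1}$. Therefore $\hat z$ is attached to edge $r+1$, and (b) holds.
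\end{proof}

\subsection{Embedding a linear program}

At $A^\dagger b$ all structural variables are zero. We therefore need an initial phase that leads to the prescribed starting basis of \eqref{lp}. Suppose that the Dantzig path is $\rho$-regular, has $R_0$ pivots, and has all coordinates at most $V$, where $V\ge1$. Fix $p\ge2L+1$ and put $\gamma=1/(8\rho^2)$.

The structural variables are $\xi$, $\zeta$ and new variables $w_1,\dots,w_L$. The artificial variables are $\alpha_1,\dots,\alpha_p$. Omitting the error columns $-I/H$, the system $Mz=d$ is
\begin{equation}\label{ext}
\begin{aligned}
\xi_i+\gamma(D\zeta)_i-w_i/\gamma+\alpha_{2i-1}&=\gamma h_i/2 &&(1\le i\le L),\\
\gamma\xi_i+\gamma(D\zeta)_i+\alpha_{2i}&=\gamma h_i &&(1\le i\le L),\\
\alpha_i&=V &&(2L<i<p),\\
\textstyle\sum_{j\notin\cE}z_j&=NV.
\end{aligned}
\end{equation}
We call the rows $\alpha_i=V$ \emph{padding rows}. They serve only to increase $\Phi(0)$.

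For a ratio $\Theta>1$, put $K_i=\rho^7\Theta^{2L+1-i}$ for $1\le i\le2L+1$. The \emph{preliminary costs} are $\bar c$ for $\zeta$, $K_i$ for $\alpha_i$ with $i\le2L$, and zero otherwise. We obtain $c$ by adding a constant $K$ to the preliminary cost of every $j\notin\cE$.

\begin{lemma}\label{embed}
There is an absolute integer $C_0\ge2$ with the following property. Suppose that
\[
\Theta\ge1+1/L,\quad\sigma\ge1,\quad\Theta\sqrt\sigma\ge\rho^{C_0},\quad K=\rho^{C_0}K_1,\quad
H\ge\Lambda\ge\max\{8\rho NK,\,2+2\sigma\}.
\]
Then Assumption~\ref{as2} holds for a sequence of bases with $R=2L+R_0$, all containing $\alpha_p$. For $0\le i\le R_0$, the $(\xi,\zeta)$-part of $v^{2L+i}$ is the $i$-th vertex of the Dantzig path. Moreover, $K/2\le c_j\le2K$ for $j\notin\cE$, $g_j^R\le0$ on $\cS$, and $g_j^R\le-1$ on $\cA\setminus B_R$.
\end{lemma}

\begin{proof}
We first use the preliminary costs and ignore the error variables. The variables $\alpha_i$ with $i>2L$ remain basic throughout, so their rows have multiplier zero.

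\emph{Initial phase.} For $i=1,\dots,L$, pivot $2i-1$ replaces $\alpha_{2i-1}$ by $\xi_i$, and pivot $2i$ replaces $\alpha_{2i}$ by $w_i$. The $i$-th pair of rows passes through the following three states.
\[
\begin{array}{ll|l}
\text{basic variables}&&\text{multipliers of the two rows}\\ \hline
\alpha_{2i-1}=\gamma h_i/2,&\alpha_{2i}=\gamma h_i&(K_{2i-1},K_{2i})\\
\xi_i=\gamma h_i/2,&\alpha_{2i}=\gamma h_i(1-\gamma/2)&(-\gamma K_{2i},K_{2i})\\
\xi_i=h_i,&w_i=\gamma h_i(1-\gamma/2)&(0,0)
\end{array}
\]
Before pivot $j\le2L$, the entering variable has reduced cost in $[-2K_j,-K_j]$. A variable $\xi_i$ of a later pair has reduced cost at least $-(1+\gamma)K_{j+1}$. The reduced cost of a variable in $\zeta$ has absolute value at most $2\gamma L\rho K_j+\rho\le K_j/4+\rho$. All other reduced costs are nonnegative. So the entering variable wins by a margin of at least $1$. An artificial variable $\alpha_i$ that has left has reduced cost at least $K_i$.

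In pivots $2i-1$ and $2i$, the entering variable takes a value at most $\gamma h_i$. All basic structural variables are at least $\gamma h_i/2$, because $h_1\ge\dots\ge h_L$. Hence the decrease of the objective in pivot $j$ is at most $4K_j\nu_{j-1}$.

\emph{Main phase.} We now follow the Dantzig path and keep all $w_i$ basic. Their values are
\[
w_i=\gamma\big((1-\gamma)\xi_i+\gamma h_i/2\big)\ge\gamma^2/(2\rho).
\]
Row $2i-1$ has multiplier zero. The multiplier of row $2i$ is that of row $i$ of \eqref{lp} divided by $\gamma$, so its absolute value is at most $8\rho^3$. Thus the reduced costs of $\xi$ and $\zeta$ are those of \eqref{lp}, and that of $\alpha_i$ is at least $K_i/2$ for $i\le2L$. Each pivot decreases the objective by at most $\rho^2$.

\emph{Primal bounds.} In both phases all variables other than $\alpha_p$ are at most $V$, so $\alpha_p\ge V$. All basic variables are at least $\rho^{-O(1)}$. On the first $2L$ rows, the inverse basis matrix has entries of size $\rho^{O(1)}$. Indeed, in the initial phase the basis matrix splits into the $2\times2$ blocks above. In the main phase it is block triangular, with diagonal blocks $-I/\gamma$ and $\gamma$ times a basis matrix of \eqref{lp}, and the inverse of the latter is part of the tableau of \eqref{lp}.

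The padding rows contribute at most one entry, of size at most $1$, to each tableau column. The entry in the row of $\alpha_p$ is the last entry of that column of $M$ minus the sum of the other tableau entries. Hence we may take $\kappa=\rho^{O(1)}$, including for the error columns, independently of $p,\Theta,H$ and $C_0$.

\emph{Prices.} Adding $K$ to the costs changes only the multiplier of the last row, and it leaves the reduced costs outside $\cE$ unchanged. The preliminary costs and these reduced costs have size at most $\rho^{O(1)}K_1$. For large $C_0$, all costs and prices outside $\cE$ therefore lie in $[K/2,2K]$, and each such gain is the negative of the reduced cost. Every $P$ in the row space of $M$ satisfies
\begin{equation}\label{err}
|P_j|\le2\|P_\cA\|_\infty/H\qquad(j\in\cE).
\end{equation}
So the gains on $\cE$ are at most $4K/H\le1/(2\rho)$. This proves (i) and (ii) of Assumption~\ref{as2}, as well as the claims about $g^R$.

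For (iii), put $j=\min\{r+1,2L+1\}$. We have shown that $\Delta_r/\nu_r\le\rho^{O(1)}K_j$. For large $C_0$ this gives
\[
\Gamma_r\le1+\rho^{O(1)}K_j/\sqrt\sigma\le\min\{\Theta K_j/2,\ K/2\}.
\]
The indices in $\cA\cap U_r$ belong to the variables $\alpha_i$ with $i<j$. Their reduced costs at $B_r$ and $B_{r+1}$ are at least $K_i/2\ge\Theta K_j/2$. This proves (iii).
\end{proof}

\section{Worst-case examples}\label{sec5}

\subsection{A nearly matching lower bound}

The condition $\Theta\sqrt\sigma\ge\rho^{C_0}$ can be met by making either factor large. Here we keep $\Theta$ close to one, which keeps $A$ well conditioned.

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. For every $\psi$ as in Assumption~\ref{as1} and every sufficiently large integer $L$, there is an instance of \eqref{model} with groups of size one and invertible $A$ that satisfies Assumption~\ref{as1} and
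\[
n,\ \sigma,\ \cond(A)\le L^C,\qquad \Psi(x^0)\le1,\qquad\underline\omega\ge\psi'(0)/2,\qquad
2^L\le\|b\|/\delta\le2^{L+C\log^2L}.
\]
Every run on this instance with accuracy $\eta\le2^{-4L}$ satisfies, for all $k\le2^L$ and every stationary point $x^*$,
\[
\Phi(x^k)\le\sigma/2\le\sigma-1,\qquad\|x^k-x^*\|\ge L^{-C}\|x^0\| .
\]
\end{theorem}

By \eqref{ups}, these instances have $\Upsilon\le2^{L+O(\log^2L)}$. For a fixed penalty with Lipschitz derivative and fixed $\varepsilon\le1/8$, the bound of Theorem~\ref{upper}(ii) is therefore attained up to a factor $\exp(O((\log\log(\|b\|/\delta))^2))$.

\begin{proof}
\emph{The instance.} Take the program of Lemma~\ref{cube}, with $\rho=4L$ and $V=2^L$. Use $p_1=\rho^{2C_0}$ padding rows, and put
\[
\Theta=1+1/L,\qquad K=\rho^{C_0}K_1,\qquad H=\Lambda=8\rho NK .
\]
Since $\Theta^{2L}<8$, we have $\Lambda=L^{O(1)}$. Choose $\delta$ and $\tau$ by \eqref{par}, with $\tau$ so small that $\Psi(x^0)\le1$. Then $1/\delta=2^{O(\log^2L)}$. Finally, set
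\[
\sigma=p_1\log(1+9V^2/\delta^2).
\]
For large $L$ we have $Lp_1\le\sigma\le2Lp_1$, so Lemma~\ref{embed} applies, with $R>2^L$. The padding rows give $\Phi(0)\ge p_1\log(1+H^2V^2/\delta^2)>\sigma$.

The entries of $M_\cA^{-1}$ are $0$ and $\pm1$. So the block matrix in \eqref{data} and its inverse have entries of size $L^{O(1)}$. As $K/2\le c_j\le2K$, we get $\cond(A)=L^{O(1)}$. Also $2^L\le\|b\|\le2^LL^{O(1)}$. By \eqref{par} and concavity, $\psi(2\|x^0\|_1)\ge\psi'(0)\|x^0\|_1\ge\Psi(x^0)$. Hence $\underline\omega\ge\psi'(2\|x^0\|_1)\ge\psi'(0)/2$.

\emph{The run.} We claim that for $k\le2^L$ the point $z^k$ lies within $\theta^3\delta$, in the maximum norm, of a point attached to some edge $r\le k$. This holds for $z^0=v^0$. Suppose that it holds for $k$. By Lemmas~\ref{chi} and \ref{near}, the $3L$ structural coordinates of $z^k$ have size at most $2V$, and its error coordinates have size at most $2W\delta$. Therefore
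\[
\Phi(x^k)\le O(L^2)+O(p_1\log^2L)\le\sigma/2 .
\]
If $k<2^L$, Proposition~\ref{step} shows that the exact solution $\hat x$ of \eqref{sub} is attached to edge $r$ or $r+1$. All weights $\omega_i^k$ lie in $[\psi'(0)/2,\psi'(0)]$, and $F_k(\hat x)\le F_k(x^0)\le\psi'(0)\|x^0\|_1$. So \eqref{lamlow} and \eqref{growth} give
\[
\|A(x^{k+1}-\hat x)\|^2\le\frac{4\eta\sqrt\sigma\,\|A\|\|x^0\|_1}{\delta}\max_is_i^k\le\eta\,2^{3L+O(\log^2L)} .
\]
Using \eqref{tab} with $r=0$ for the artificial coordinates, we obtain
\[
\|z^{k+1}-\hat z\|_\infty\le2^{-L/2+O(\log^2L)}\le\theta^3\delta
\]
for large $L$. This proves the claim and the bound on $\Phi(x^k)$.

\emph{The stationary points.} Let $k\le2^L$ and $\|A(x-x^k)\|_\infty\le V$. The residuals of $x$ in the padding rows have size at most $2V$, and the other $5L+1$ residuals have size at most $3V$. Hence
\[
\Phi(x)\le p_1\log(1+4V^2/\delta^2)+O(L^2)\le\sigma-p_1\log2+O(L^2)<\sigma,
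\]
so $x$ is not stationary. Every stationary point $x^*$ thus satisfies
\[
\|x^*-x^k\|\ge\frac{V}{\|A\|}\ge\frac{V\|x^0\|}{\cond(A)\|b\|}\ge L^{-O(1)}\|x^0\|.\qedhere
\]
\end{proof}

\subsection{Simulation of the simplex method}

We now take $\Theta$ and $H$ exponentially large. This covers general rational programs, and it also makes every stationary point almost globally optimal.

\begin{theorem}\label{simulation}
Let $\psi(t)=\log(1+t/\epsilon)$ with a fixed rational $\epsilon>0$. Let \eqref{lp} have rational data. Suppose that its Dantzig path is nondegenerate, has no ties for the entering variable, and ends at an optimal basis after $R_0$ pivots. Given $\varepsilon\in(0,1)$, one can construct a rational instance of \eqref{model} in time polynomial in the size of \eqref{lp} and $\log(1/\varepsilon)$, with the following properties. The instance has groups of size one and satisfies Assumption~\ref{as1}. Its exact run is unique, and a fixed subvector $y^k$ of $Ax^k-b$ is indexed by the variables of \eqref{lp}.

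{\rm(i)} There are $k_0<k_1<\dots<k_{R_0}$ such that $y^{k_i}$ is within $\varepsilon$ of the $i$-th vertex of the Dantzig path. For $k_i\le k<k_{i+1}$, the point $y^k$ is within $\varepsilon$ of the edge from that vertex to the next.

{\rm(ii)} For all $k>k_{R_0}$, the point $y^k$ is within $\varepsilon$ of the last vertex. Moreover, $y_j^k\ge\delta/\varepsilon$ if $j$ is in the last basis, and $|y_j^k|\le\delta$ otherwise.

{\rm(iii)} Every stationary point $x^*$ satisfies $\Psi(x^*)\le(1+\varepsilon)\min_\F\Psi$.
\end{theorem}

\begin{proof}
By Cramer's rule we can compute a power of two $\rho$, of polynomial bit length, such that the path is $\rho$-regular and we may take $V=\rho$. Put $p=2L+1$, $\Theta=\rho^{C_0}$ and $K=\rho^{C_0}K_1$. Let $\Lambda$ be the least power of two that exceeds $8\rho NK$, $N^2$, $1/\varepsilon$ and a large absolute constant. Define $\delta$ by \eqref{par}, and put
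\[
\sigma=100N\log_2^2\Lambda,\qquad H=2^{4\sigma},\qquad\tau=\epsilon H^{-3}.
\]
All these numbers have polynomial bit length, $2^{-\sigma}$ is negligible, and Lemma~\ref{embed} applies. The last row of \eqref{ext} gives $\Phi(0)\ge\log H^2>\sigma$. The choice of $\sigma$ ensures that
\begin{equation}\label{half}
\|Ax-b\|_\infty\le\Lambda\quad\Longrightarrow\quad\Phi(x)\le N\log(1+\Lambda^2/\delta^2)\le\sigma/2 .
\end{equation}
Every feasible point satisfies
\begin{equation}\label{feas}
\sum_{j\notin\cA}z_j^2/\delta^2\le\exp(\sigma)\le4^\sigma .
\end{equation}
By \eqref{tab}, it follows that $f(z)\le H$ and $\|x\|_1\le\epsilon H^{-2}$ on $\F$. So the condition on $\tau$ in \eqref{par} holds, and at every feasible point
\begin{equation}\label{lin}
(1-H^{-2})c\le\tilde c\le c,\qquad(1-H^{-2})f(z)\le\frac{\Psi(x)}{\tau\psi'(0)}\le f(z).
\end{equation}
We take $y^k$ to be the $(\xi,\zeta)$-part of $z^k$.

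(i): By Lemma~\ref{near} and \eqref{half}, every attached point has $\Phi\le\sigma/2$. So Proposition~\ref{step} applies repeatedly, starting from $z^0=v^0$. By Theorem~\ref{upper}(i), only finitely many iterates have $\Phi\le\sigma/2$. Hence alternative (b) occurs for $r=0,\dots,R-1$ in turn. Let $k_i$ be the index of the iterate that it produces for $r+1=2L+i$. Then (i) follows from \eqref{tab} and Lemma~\ref{near}.

(ii): At $k=k_{R_0}$, the difference $z^k-v^R$ is negligible. Since $\Psi(x^k)$ is nonincreasing and $f(v^R)\le\Lambda$, it follows from \eqref{lin} that $(f(z^k)-f(v^R))_+$ is negligible for all $k\ge k_{R_0}$. On the other hand, $(P^R)^Tz=f(v^R)$ on $Z$. By Lemma~\ref{embed}, \eqref{err} and \eqref{feas},
\[
f(z^k)-f(v^R)\ge-\sum_jg_j^R|z_j^k|\ge\sum_{j\in\cA\setminus B_R}|z_j^k|-\frac{\Lambda^22^\sigma}{H}.
\]
So the nonbasic artificial variables remain negligible, uniformly in $k$. Each error column of $M$ is $1/H$ times a signed sum of at most two artificial columns. Hence the error variables contribute at most $2\kappa N2^\sigma/H$ to each basic coordinate in \eqref{tab}, which is negligible too.

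Suppose that $k\ge k_{R_0}$ and $|z_j^k|\le\Lambda\delta$ on $\cS\setminus B_R$, as is true for $k=k_{R_0}$. Feasibility in \eqref{subz} gives $|z_j^{k+1}|\le\Lambda^2\delta$ on that set. So $z^k$ and $z^{k+1}$ agree with $v^R$ outside $\cE$, up to negligible errors. Let $P$ and $\lambda$ be multipliers in \eqref{kkt} for $\hat z=z^{k+1}$.

Since $\alpha_p>0$, its entry in $P$ equals its entry in $\tilde c$, which is at least $1$. The error variable $j$ of the last row therefore satisfies $1/H\le|P_j|=|u_j|\le\lambda\sqrt\sigma/\delta$. Thus
\[
\lambda\ge\frac{\delta}{H\Lambda}\ge\frac{\Lambda}{H^2}\ge\|c-\tilde c\|_\infty .
\]
For $j\in B_R$ we have $z_j^{k+1}>0$ and $z_j^k\ge1/(2\Lambda)$, so $|P_j-c_j|\le\lambda+2\Lambda\lambda\sqrt\sigma\le\Lambda^2\lambda$. By \eqref{tab}, $\|P-P^R\|_\infty\le\Lambda^3\lambda$. For $j\in\cS\setminus B_R$ we have $g_j^R\le0$, and hence $\mu_j\le2\Lambda^3\lambda$. Now \eqref{update} gives
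\[
|z_j^{k+1}|\le2\Lambda^3s_j\le4\Lambda^5\delta^2\le\delta .
\]
This closes the induction. The basic coordinates stay above $1/(2\Lambda)\ge\delta/\varepsilon$, so (ii) holds.

(iii): By Lemma~\ref{basic}, the point $z^*$ corresponding to $x^*$ solves the subproblem formed at $x^*$, and $v^0$ is feasible for that subproblem. So $f(z^*)\le2f(v^0)\le4KNV$, and $|z_j^*|\le8NV\le\Lambda$ for $j\notin\cE$. Since $\Phi(x^*)=\sigma$, \eqref{half} shows that $|z_j^*|>\Lambda$ for some $j\in\cE$. For this $j$, \eqref{update}, \eqref{err} and \eqref{feas} give
\[
\lambda=|P_j|s_j/|z_j^*|\le2|P_j||z_j^*|\le2\Lambda2^\sigma/H .
\]
The point $z^*$ minimizes $\tilde f+\frac\lambda2Q$ over $Z$. For every $z$ that is feasible in \eqref{model}, we therefore have
\[
\tilde f(z^*)\le\tilde f(z)+\tfrac\lambda2Q(z)\le f(z)+\Lambda2^{-\sigma}.
\]
The last row of \eqref{ext} gives $f(z)\ge\frac K2(NV-2^\sigma/H)\ge1$. Together with \eqref{lin}, this proves (iii).
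\end{proof}

\begin{corollary}\label{pspace}
Consider rational instances of \eqref{model} with the log penalty. Given such an instance and an index $i$, it is PSPACE-hard to distinguish between the following behaviors of the exact run:
\[
|a_i^Tx^k-b_i|\le\delta\ \text{ for all large }k,\qquad\text{or}\qquad|a_i^Tx^k-b_i|\ge100\,\delta\ \text{ for all large }k .
\]
This remains true if the objective value of every stationary point is within one percent of the global minimum.
\end{corollary}

\begin{proof}
Use Fact~\ref{fs} with the least-index rule for entering ties and the lexicographic rule for leaving ties. Write the program in terms of its starting basis, and let $n_0$ be its number of variables. Add $(t,t^2,\dots,t^L)$ to the right-hand side, and multiply the column and the cost of variable $j$ by $1+(n_0-j)t$. The second operation multiplies the reduced cost of variable $j$ by the same factor. By Cramer's rule, a rational $t>0$ of polynomial bit length removes degeneracy and ties without changing the sequence of bases. Bring the result to the form \eqref{lp} and apply Theorem~\ref{simulation} with $\varepsilon=1/100$.
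\end{proof}

\begin{remark}
For exact runs, the examples extend to any fixed group size $\ell$. Replace $A$ by $A\otimes I_\ell$ and $b$ by $b\otimes(1,0,\dots,0)^T$. Setting the added coordinates to zero preserves feasibility in every subproblem, and it lowers the objective unless they vanish already. So the exact run and the stationary points are unchanged. For the same reason, one may append groups of zero columns to obtain $m\ll n$. Multiplying $A$, $b$ and $\delta$ by a common positive factor does not change any run. Hence the examples exist with groups of size two, $\epsilon=0.1$ and $\delta=0.05$, the values used in the experiments of \cite{NTYS}.
\end{remark}

\section{Conclusion}

For the Cauchy loss, exact subproblems and Lipschitz $\psi'$, the convergence theorem of \cite{NTYS} has a quantitative form that is linear in $\|b\|/\delta$. The exponent of $\|b\|/\delta$ cannot be lowered in any bound that is polynomial in the dimension, the condition number and $\sigma$. The obstruction is that the reweighted constraint can make the algorithm perform simplex pivots.

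We have not determined the optimal dependence on $\varepsilon$. The lower bound also leaves open what happens for random sensing matrices, for particular inner solvers run at loose tolerances, and for bounded losses such as Tukey's.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{cube}]
Put $\Sigma_j=\zeta_1+\dots+\zeta_j$ and $\Sigma_0=0$. Following \cite{KiM}, minimize $-\Sigma_L$ subject to $\xi,\zeta\ge0$ and
\[
2\Sigma_{j-1}+\zeta_j+\xi_j=2^j-1\qquad(1\le j\le L).
\]
Consider the bases that contain exactly one of $\xi_j,\zeta_j$ at each level $j$. We have
\[
\Sigma_j=\Sigma_{j-1}+\zeta_j\ \text{ if $\xi_j$ is basic},\qquad
\Sigma_j=2^j-1-\Sigma_{j-1}-\xi_j\ \text{ if $\zeta_j$ is basic}.
\]
By induction, the value of $\Sigma_j$ at such a basis is an integer in $[0,2^j-1]$, and $\Sigma_j$ depends on each nonbasic variable of level at most $j$ with coefficient $\pm1$. So the basic variable of level $j$ equals $2^j-1-2\Sigma_{j-1}\in[1,2^L]$. Nonbasic reduced costs are $\pm1$, and tableau entries have size at most $2$. All these bases are feasible and nondegenerate, so every pivot exchanges the two variables of one level.

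We claim that if $\Sigma_j<2^j-1$, some exchange increases $\Sigma_j$, and the lowest such exchange increases it by exactly one. We claim the same for decreases if $\Sigma_j>0$. Both claims are vacuous for $j=0$. If an exchange below level $j$ moves $\Sigma_j$ in the desired direction, apply the induction hypothesis. Otherwise $\Sigma_{j-1}$ is at the corresponding end of its range. Then either $\Sigma_j$ is at the desired end of its range, or the exchange at level $j$ moves it between $2^{j-1}-1$ and $2^{j-1}$ in the desired direction. This proves the claims.

Thus choosing the lowest improving level takes $2^L-1$ pivots, and each entering variable takes the value $1$. Now multiply the columns and costs of both variables of level $j$ by $2-j/L$. The nonbasic reduced costs become $\pm(2-j/L)$, so Dantzig's rule chooses the lowest improving level with margin at least $1/L$. Tableau entries have size at most $4$, basic variables are at least $1/2$, and entering values are at most $1$. Normalizing and reordering the rows gives the form \eqref{lp}.
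\end{proof}

\begin{proof}[Proof of Lemma~\ref{chi}]
Put $S=1+t^2$, $S'=1+t'^2$ and $a=1/\log_2\Lambda$, so that $\Lambda^a=2$. Let
\[
E(S)=\max\{\exp(-\theta^2S^a),\ \theta^{-2}/S\}.
\]
This function is decreasing, and $\chi(t)=\min\{1-\theta,E(S)\}$.

(i): Let $X=(1-2\theta)(1+\bar t^2)/S$. Since $1+\bar t^2\le(1+\theta^2)S$, we have $X\le1-\theta$. If $S\le\Lambda^9$, then $E(S')\ge\exp(-2^{10}\theta^2)\ge1-\theta$, and we are done. Let $S>\Lambda^9=\Lambda\theta^{-2}$. From $1+\bar t^2\le2+SE(S)^2$ we get
\[
X\le(1-2\theta)E(S)^2+2\theta\cdot\frac1{\theta S}\le\max\Big\{E(S)^2,\frac1{\theta S}\Big\}.
\]
We have $\exp(-\theta^2S^a)^2=\exp(-\theta^2(\Lambda S)^a)$. Both $(\theta^{-2}/S)^2$ and $1/(\theta S)$ are at most $\theta^{-2}/(\Lambda S)$. Hence $X\le E(\Lambda S)\le E(S')$.

(ii): If $t<W$, then $\bar t\le\max\{\theta,t\}\le W$. If $t\ge W$, write $S=\Lambda^i$ with real $i\ge10\log_2\Lambda$. Then $\theta^2S^a=2^i\Lambda^{-8}\ge\Lambda2^{i/10}$. For large $\Lambda$ this gives
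\[
t\chi(t)\le\max\big\{\Lambda^{i/2}\exp(-\Lambda2^{i/10}),\ \Lambda^{8-i/2}\big\}\le\theta .\qedhere
\]
\end{proof}

\end{document}
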